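# The Worst-Case Cost of Boosting Linearly Separable Data from Three or More Subsets of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms 2-BOOST and $k$-BOOST of Janodet, Sebban and Suchier call one learner per subset of features and optimize the coefficients of the resulting hypotheses jointly. We determine what this splitting can cost on a linearly separable sample of $m\le 2^n$ examples with $n$ binary features. Each learner is assumed to do at least as well as the best linear classifier on its subset, and an ADABOOST step is taken whenever the joint optimum does not exist. With two subsets, $O(m^2\ln m)$ rounds always suffice to fit the sample. With a fixed number $k\ge3$ of subsets, each holding a constant fraction of the features, the worst case is $2^{\Theta(\min(m,\,n\ln n))}$ rounds. Its maximum over $m$ is $n^{(1+o(1))\nu}$, where $\nu$ is the number of features outside the largest subset. The hard samples are built for the given split. They keep the empirical error close to $1/2$ even if the learners may return arbitrary functions of their subsets. The proof extends Håstad's lower bound on the weights of threshold functions to sums of look-up tables, with a sharp leading exponent.

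**Keywords:** Boosting, subsets of features, lower bounds, threshold functions, convergence speed.

## 1. Introduction

Boosting builds an accurate classifier by repeatedly calling a learner on reweighted versions of a sample [5]. When the features fall into several groups, or *views*, one may give each view its own learner and let the learners cooperate through the weights [6, 8, 9]. Janodet, Sebban and Suchier [8] introduced such an algorithm for two views, called 2-BOOST. They bounded its empirical error after $T$ rounds by $\exp(-T\Gamma^2/2)$, where $\Gamma$ is a guaranteed edge. They also suggested using it to cut a high-dimensional problem into smaller ones, and they left its extension to $k$ views, $k$-BOOST, for further study.

The bound itself extends to any $k$ without difficulty. However, once a problem has been cut into pieces, $\Gamma$ depends on the cut. How much of the edge survives, and how many rounds are really needed? We answer these questions for linearly separable samples, which a single linear learner with access to all the features would fit in one call.

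Consider the task of predicting whether a customer can afford a purchase. If one view describes the budget and the other the price, the label is a comparison of two numbers. Only their ranks matter, and a sample of size $m$ contains few ranks. Now suppose that a third view describes the shipping cost. Ranks no longer suffice, since the combined classifier has to carry out an addition. We show that the sample can force it to do so with very high precision.

More precisely, consider $n$ binary features, split into views that each hold a constant fraction of them. Let $\nu$ be the number of features outside the largest view. For samples of at most $m\le2^n$ examples, and learners that match the best linear classifier on their view, we obtain the following worst-case values.

| Views | Guaranteed edge | Rounds to fit the sample |
|---|---|---|
| $k=2$ | $\Theta(1/\min(m,2^{\nu}))$ | $O(\min(m,2^{\nu})^2\ln m)$ |
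| fixed $k\ge3$ | $2^{-\Theta(\min(m,\,n\ln n))}$ | $2^{\Theta(\min(m,\,n\ln n))}$ |
| fixed $k\ge3$, worst $m$ | $n^{-(1/2+o(1))\nu}$ | $n^{(1+o(1))\nu}$ |

Samples of polynomial size come arbitrarily close to the exponents of the last row. For instance, with three equal views, 3-BOOST can keep an error above $49\%$ for $n^{0.66n}$ rounds, far more than the number of points in the feature space. After two of the views are merged, the same sample is fitted in polynomially many rounds.

Two lines of work are close to ours. The first concerns the weights of threshold functions. Muroga, Toda and Takasu [13] showed that integer weights of size $n^{n/2+O(1)}$ always suffice. Håstad [7] showed that $n^{(1/2-o(1))n}$ can be necessary when $n$ is a power of two, and Alon and Vũ [1] treated all $n$. These results give the worst-case edge of a single feature. They do not apply to a learner that may compute any function of a whole view, and our bound for two views shows that such learners can indeed do much better. For them, the only lower-bound construction known to us is the comparison of integers, whose edge is $2^{-\Theta(n)}$. The contrast between two and three views recalls the one between two-way and three-way transportation problems [2].

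The second line concerns the number of rounds. Freund's lower bound of order $\Gamma^{-2}$ [4] relies on an adversarial weak learner, whereas our learners may be optimal. Mukherjee, Rudin and Schapire [12, Theorem 10] proved that ADABOOST can need $\Omega(2^m/\ln m)$ rounds to approach the minimal exponential loss. Their example uses abstaining hypotheses, and two contradictory examples that bound the step sizes. We borrow the idea of comparing the step sizes with the norm of a solution. Our samples, however, are separable, the bound concerns the classification error, several coefficients move at once, and the leading exponent is exact.

Section 2 fixes the setting and Section 3 proves the upper bounds. In Section 4 we construct samples with a small edge, and in Section 5 we deduce the lower bounds on the number of rounds. Section 6 concludes.

## 2. The Algorithm $k$-BOOST on Split Features

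Let $\mathcal X=\{0,1\}^n=\mathcal X_1\times\dots\times\mathcal X_k$, where $\mathcal X_j=\{0,1\}^{n_j}$ and $1\le n_1\le\dots\le n_k$. Thus $\nu=n-n_k$. A sample LS is a list of $m$ examples $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$, with repetitions allowed. It is *separable* if its labels are given by a linear threshold function on $\mathcal X$.

Let $\mathcal H_j$ be the set of all functions $\mathcal X\to\{-1,+1\}$ that depend only on view $j$. Let $\mathcal L_j\subseteq\mathcal H_j$ consist of the linear threshold functions, constants included. We put $\mathcal H=\bigcup_j\mathcal H_j$ and $\mathcal L=\bigcup_j\mathcal L_j$.

The *edge* of $h$ under a distribution $\mathbf d$ on LS is $\sum_i d_iy_ih(x_i)$. The edge guaranteed by a class $\mathcal G$ is
$$\Gamma(\mathcal G)=\min_{\mathbf d}\max_{h\in\mathcal G}\sum_{i=1}^m d_iy_ih(x_i).$$
Clearly $\Gamma(\mathcal L)\le\Gamma(\mathcal H)$. We will bound the former from below and the latter from above.

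Let $\mathcal E(F)=\frac1m\sum_i e^{-y_iF(x_i)}$ denote the exponential loss. $k$-BOOST starts from $F_0=0$ and performs the following steps at round $t$:

1. Give each learner $\mathrm{WL}_j$ the distribution proportional to $e^{-y_iF_{t-1}(x_i)}$. It returns $h_{jt}\in\mathcal H_j$, with edge $\gamma_{jt}$.
2. Choose $\mathbf c_t\in\mathbb R^k$ minimizing $Z_t(\mathbf c)=\mathcal E\big(F_{t-1}+\sum_jc_jh_{jt}\big)/\mathcal E(F_{t-1})$.
3. Set $F_t=F_{t-1}+\sum_jc_{jt}h_{jt}$.

The output is $H_T=\mathrm{sign}(F_T)$, and its empirical error is written $\varepsilon(H_T,\mathrm{LS})$.

If some $h_{jt}$ is perfect, we stop and return it. The minimum in Step 2 may also fail to exist in other cases. In [8], 2-BOOST stops on such degenerate rounds. We let the algorithm continue with ADABOOST's step on the hypothesis of largest edge. Only our upper bounds need this convention.

The analysis uses just three properties of the algorithm.

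**Definition 2.1.** A run is *admissible* if, at every round:

- **(A1)** each $h_{jt}$ has an edge at least that of both constant hypotheses;
- **(A2)** $Z_t(\mathbf c_t)\le\sqrt{1-\max_j\gamma_{jt}^2}$;
- **(A3)** $Z_t(\mathbf c_t)\le Z_t(\theta\mathbf c_t)$ for all $0\le\theta\le1$.

The learners are *accurate* if each $h_{jt}$ has an edge at least that of every member of $\mathcal L_j$.

ADABOOST's step on the best of the $k$ hypotheses satisfies (A3), and it satisfies (A2) with equality. A minimizer of $Z_t$ therefore satisfies both as well. Accurate learners satisfy (A1).

## 3. Upper Bounds on the Number of Rounds

In an admissible run with accurate learners, (A2) gives
$$\varepsilon(H_T,\mathrm{LS})\le\mathcal E(F_T)\le\exp\big(-T\,\Gamma(\mathcal L)^2/2\big).\tag{1}$$
So the sample is fitted as soon as $T>2\ln m/\Gamma(\mathcal L)^2$.

To bound $\Gamma(\mathcal L)$, it is enough to find $F=\sum_{h\in\mathcal L}\alpha_hh$ with $y_iF(x_i)\ge\theta>0$ for all $i$. Since $\mathcal L$ is closed under negation, averaging then yields
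$$\Gamma(\mathcal L)\ge\theta\Big/\sum_h|\alpha_h|.\tag{2}$$

### 3.1. The Case of Two Subsets

**Lemma 3.1.** If $k=2$ and LS is separable, then $\Gamma(\mathcal L)\ge1/(2\min(m,2^\nu)+1)$.

**Proof:**
The label of $x$ is $+1$ iff $\alpha(x)\ge\beta(x)$, for some affine functions $\alpha$ of view 1 and $\beta$ of view 2. Let $V$ be the set of values of $\alpha$ on LS, so that $|V|\le\min(m,2^\nu)$. For $v\in V$, let $h_v(x)=+1$ iff $\alpha(x)\ge v$, and let $h'_v(x)=+1$ iff $\beta(x)>v$. Consider
$$F(x)=\sum_{v\in V}\big(h_v(x)-h'_v(x)\big)-1=2\,\#\{v\le\alpha(x)\}-2\,\#\{v<\beta(x)\}-1 .$$
This is at least $1$ on the positive examples and at most $-1$ on the negative ones. We conclude by (2). □

The lemma is tight up to a constant factor. Encode the integers $0,\dots,N-1$ in binary in each view, where $N\le 2^\nu$. Take the positive examples $(v,v)$ and the negative examples $(v,v+1)$. Under the uniform distribution on these $2N-1$ examples, every $h\in\mathcal H$ has edge $\pm1/(2N-1)$.

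### 3.2. The Case of $k$ Subsets

The next lemma applies the classical determinant argument [13] to all the views except the largest, whose role is only to supply a threshold.

**Lemma 3.2.** For every $k\ge2$ and every separable sample,
$$\Gamma(\mathcal L)\ge\max\left(\frac1{12\,\nu^{\nu/2+1}},\ \frac1{m(k+1)^{m/2}}\right).$$

**Proof:**
Write $x=(x',z)$ with $z\in\mathcal X_k$. The label is $+1$ iff $\langle w,x'\rangle\ge\beta(z)$, for some $w\in\mathbb R^\nu$ and some affine $\beta$. Consider the polyhedron of all $v\in\mathbb R^\nu$ such that, for every $s\in\{0,\pm1\}^\nu$,
$$\langle w,s\rangle>0\Rightarrow\langle v,s\rangle\ge1,\qquad\langle w,s\rangle=0\Rightarrow\langle v,s\rangle=0 .$$
It contains a multiple of $w$ and contains no line, so it has a vertex $v$. By Cramer's rule and Hadamard's inequality, $|v_i|\le\nu^{\nu/2}$ for all $i$. Hence $W:=\|v\|_1\le\nu^{\nu/2+1}$.

Let $a_1<\dots<a_N$ be the values of $\langle w,x'\rangle$ on $\{0,1\}^\nu$, and let $b_1<\dots<b_N$ be the corresponding values of $\langle v,x'\rangle$. Consecutive $b_i$ differ by at least $1$. Put $b_0=b_1-1$ and
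$$F(x)=\langle v,x'\rangle-b_0-\sum_{i=1}^N(b_i-b_{i-1})\,[\![\beta(z)>a_i]\!]-\frac12,$$
where $[\![\cdot]\!]$ is the indicator of a predicate.

Suppose that $\langle w,x'\rangle=a_i$ and that exactly $r$ of $a_1,\dots,a_N$ are smaller than $\beta(z)$. Then $F(x)=b_i-b_r-1/2$, and the label is $+1$ iff $i>r$. So $yF(x)\ge1/2$. Each coordinate of $x'$, and each indicator above, has the form $(1+h)/2$ with $h\in\mathcal L$. The coefficients of $F$ thus have total absolute value at most $W+(W+1)+(W+1)+1/2\le6\nu^{\nu/2+1}$. This gives the first bound.

For the second bound, let $\alpha_j(x)$ be the contribution of view $j$ to a separating linear form. Introduce an unknown $f_j(a)$ for each value $a$ of $\alpha_j$ on LS. The system
$$y_i\sum_jf_j(\alpha_j(x_i))\ge1\qquad(1\le i\le m)$$
is feasible. On a minimal face of its solution set, there is a point obtained by solving a nonsingular subsystem of at most $m$ equations and setting the other unknowns to zero. Each row has at most $k$ nonzero coefficients, all equal to $\pm1$. So Cramer's rule and Hadamard's inequality give $|f_j(a)|\le(k+1)^{m/2}$. Each indicator $[\![\alpha_j(x)=a]\!]$ is half the difference of two members of $\mathcal L_j$, and (2) applies. □

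Combining these lemmas with (1), we get:

**Theorem 3.1.** An admissible run with accurate learners fits a separable sample as soon as
$$T>2\ln m\cdot\min\big(144\,\nu^{\nu+2},\ m^2(k+1)^m\big).$$
When $k=2$, it does so as soon as $T>2\ln m\cdot(2\min(m,2^\nu)+1)^2$.

## 4. Construction of Samples with a Small Edge

From now on, $k\ge3$. A small edge does not by itself imply slow convergence, because a joint line search may take very long steps. To exclude such steps, we need a hard distribution that gives some weight to every example.

**Definition 4.1.** A set $S$ of labelled examples is *$(M,\gamma)$-balanced* if there is a distribution $\lambda$ on $S$ that gives every example a weight at least $1/M$, and under which every $h\in\mathcal H$ has an edge in $[-\gamma,\gamma]$.

Such a set has at most $M$ elements and satisfies $\Gamma(\mathcal H)\le\gamma$.

We first work with points $P\in\mathbb Z^k$, where view $j$ is the coordinate $P_j$. Binary features are introduced in Section 4.3. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors and let $\sigma(P)=\sum_jP_j$. The label $y(P)$ is $+1$ if $\sigma(P)\ge1$, and $-1$ otherwise. The *margin* of $P$ is
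$$[P]=y(P)\sum_{j=1}^kf_j(P_j).$$
All the identities below hold for arbitrary functions $f_1,\dots,f_k:\mathbb Z\to\mathbb R$. The terms of a sum of margins are counted with multiplicity.

### 4.1. Forcing a Geometric Growth

Fix an integer $q\ge2$ and integers $L_1,\dots,L_{k-1}\ge0$ with sum $\Lambda\ge1$. A *ladder* is a pair $(r,j)$ with $j<k$ and $1\le r\le L_j$. Number the ladders $\ell=1,\dots,\Lambda$ in any order, and give ladder $\ell$ the unit $U_\ell=q^{\ell+4}$, also written $U_{r,j}$. Its rungs are
$$a_{r,j}(u)=u\,U_{r,j}+u(u-q-2),\qquad0\le u\le q .$$
When $r>L_j$, we set $U_{r,j}=0$ and $a_{r,j}=0$. The last view compensates for all the others:
$$U_{r,k}=-\sum_{j<k}U_{r,j},\qquad a_{r,k}(u)=-\sum_{j<k}a_{r,j}(u).$$
The points $P_r(u)=(a_{r,1}(u),\dots,a_{r,k}(u))$ then satisfy $\sigma(P_r(u))=0$ and $P_r(0)=0$. A single sequence of values in view $k$ serves up to $k-1$ ladders, and this sharing is what will produce the exponent $\nu$.

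Let $\ell=(r,j)$ be a ladder, and define
$$g_\ell(u)=f_j(a_{r,j}(u))-f_j(0).$$
For $1\le u\le q-1$, put $P=P_r(u)$ and $\xi=U_\ell+2u-q-2$. The next rung lies at distance $\xi+1$ from $a_{r,j}(u)$, and the previous one at distance $\xi-1$. Choose a third view $i\notin\{j,k\}$ and set
$$A=P+(\xi+1)\mathbf e_j-\xi\mathbf e_i,\qquad B=P-(\xi-1)\mathbf e_j+\xi\mathbf e_k,\qquad C=P-\xi\mathbf e_i+\xi\mathbf e_k .$$
We have $\sigma(A)=\sigma(B)=1$ and $\sigma(C)=\sigma(P)=0$. In the sum of the four margins, every view other than $j$ cancels:
$$[A]+[B]+[C]+[P]=g_\ell(u+1)-2g_\ell(u)+g_\ell(u-1).\tag{3}$$
In other words, a correct classifier must be convex along every ladder. Multiplying (3) by $q-u$ and summing over $u$, we find that $g_\ell(q)-q\,g_\ell(1)$ is a sum of $2q(q-1)$ margins.

We now link ladder $\ell<\Lambda$, in view $j$, to ladder $\ell+1$, in view $j'$. The last rung of the former is $z=U_{\ell+1}-2q$, and rung $1$ of the latter is $z+q-1$. Choose a view $i\notin\{j,j'\}$ and set
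$$D=(z+q-1)\mathbf e_{j'}-z\mathbf e_i,\qquad E=z\mathbf e_j-z\mathbf e_i .$$
Then $\sigma(D)=q-1$ and $\sigma(E)=0$, so
$$[D]+[E]=g_{\ell+1}(1)-g_\ell(q).\tag{4}$$

Let $\mathcal C$ be the set of points that occur in (3) and (4). We call it the *core*. It has at most $4q\Lambda$ points, all with $0\le\sigma<q$.

**Lemma 4.1.** We have $g_\Lambda(q)=q^\Lambda g_1(1)+\Sigma$, where $\Sigma$ is a sum of at most $4q^{\Lambda+1}$ margins of core points.

**Proof:**
By telescoping,
$$g_\Lambda(q)-q^\Lambda g_1(1)=\sum_{\ell\le\Lambda}q^{\Lambda-\ell}\big(g_\ell(q)-q\,g_\ell(1)\big)+\sum_{\ell<\Lambda}q^{\Lambda-\ell}\big(g_{\ell+1}(1)-g_\ell(q)\big).$$
The right-hand side consists of at most $(2q(q-1)+2)\cdot2q^{\Lambda-1}\le4q^{\Lambda+1}$ margins. □

### 4.2. Spreading the Weights

The multiplicities in $\Sigma$ are very uneven. We correct this by showing that every core point can be made to appear in an expansion of $g_1(1)$.

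**Lemma 4.2.** For every $P\in\mathcal C$, we have $g_1(1)=\Sigma_P$, where $\Sigma_P$ is a sum of at least $6$ and at most $6q$ margins, one of which is $[P]$.

**Proof:**
Call two points adjacent if they agree in some coordinate. In (3), the points $A$, $B$ and $C$ are adjacent to $P_r(u)$, and $B$ is also adjacent to $P_r(u-1)$. In (4), the points $D$ and $E$ are adjacent to the origin, since $k\ge3$. So $P$ is joined to the origin by a path of at most $2q$ points, all with $0\le\sigma<q$.

Define the *window*
$$\Omega_j(a,v)=f_j(a+vq)-f_j(a-vq).$$
Let $Q$ be a point with $0\le\sigma(Q)<q$ and label $y$. Adding a positive multiple of $q$ to $\sigma(Q)$ gives the label $+1$, and subtracting one gives the label $-1$. For any views $i\ne j$, it follows that
$$\Omega_i(Q_i,2)=[Q]+[Q-yq\mathbf e_j]+[Q+2yq\mathbf e_i-yq\mathbf e_j]+[Q-2yq\mathbf e_i],\tag{5}$$
$$\Omega_i(Q_i,v+1)=\Omega_j(Q_j,v)+[Q+(v+1)q\mathbf e_i-vq\mathbf e_j]+[Q-(v+1)q\mathbf e_i+vq\mathbf e_j].\tag{6}$$

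Apply (5) at $P$, taking for $i$ a coordinate shared with the next point of the path. At each later point, apply (6) if necessary, to move the window to a coordinate shared with the following point. At the origin, apply (6) if necessary, to move it to a view $j$ different from the view $j_1$ of the first ladder. We obtain $\Omega_j(0,v)$, with $v\le2q+1$, as a sum of between $4$ and $4q+2$ margins that includes $[P]$.

Finally, let $\alpha=q^5-q-1$ be rung $1$ of the first ladder, and choose $i\notin\{j,j_1\}$. Since $\alpha>2q(2q+1)\ge2vq$, we have
$$g_1(1)=\Omega_j(0,v)+[\alpha\mathbf e_{j_1}-vq\mathbf e_j-vq\mathbf e_i]+[vq\mathbf e_j-vq\mathbf e_i].\tag{7}$$
The total number of margins is between $6$ and $4q+4\le6q$. □

Let $S\supseteq\mathcal C$ be the set of points that occur in the sums $\Sigma_P$.

**Lemma 4.3.** The set $S$ is $(40q^2\Lambda,\ q^{-\Lambda})$-balanced. Moreover, the $j$-th coordinate of each of its points has the form
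$$u\,U_{r,j}+U+\zeta,\qquad\text{with }0\le u\le q,\quad U\in\{0,\pm U_1,\dots,\pm U_\Lambda\},\quad|\zeta|\le2kq^2 .\tag{8}$$

**Proof:**
By Lemmas 4.1 and 4.2,
$$q^{-\Lambda}g_\Lambda(q)=\frac1{|\mathcal C|}\sum_{P\in\mathcal C}\Sigma_P+q^{-\Lambda}\Sigma=\sum_{Q\in S}\omega_Q[Q].$$
Here each $\omega_Q$ is at least $1/(4q\Lambda)$, and $6\le\sum_Q\omega_Q\le10q$. Let $\lambda$ be proportional to $\omega$. Then $\lambda\ge1/(40q^2\Lambda)$ on $S$.

Take for one $f_j$ any function with values $\pm1$, and set the others to zero. Then $\sum_Q\lambda_Q[Q]$ is the edge of that function, and $|g_\Lambda(q)|\le2$. So the edge is at most $q^{-\Lambda}$ in absolute value.

The form (8) is read off the definitions of the points. The quadratic terms of the rungs contribute at most $(k-1)q^2$ to $|\zeta|$. The numbers $\xi$, $\xi\pm1$, $z$, $z+q-1$ and $\alpha$ are within $2q$ of a unit $U_\ell$. The shifts in (5)–(7) are at most $(2q+1)q$. These contributions add up to at most $2kq^2$. □

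### 4.3. Encoding with Binary Features

Suppose that, for each view $j$, we have a list of at most $n_j$ integers such that every number of the form (8) is a subset sum of the list. Use these integers as the weights of the features of view $j$, padding with zeros, and fix one binary code for each value. Then $S$ becomes a separable subset of $\{0,1\}^n$. A hypothesis of view $j$ is a function of $P_j$ on this set, so the set remains balanced with the same parameters.

We therefore need short lists with many prescribed subset sums, a question studied for powers by Moulton [11]. The device below is the familiar construction of disjoint recovery sets from a finite geometry, as used in coding theory (see [3]).

**Lemma 4.4.** Let $p$ be a prime, let $1\le d\le p$, and let $v_1,\dots,v_N$ be integers with $N\le p^2$. There is a list of $N+dp$ integers such that every $u\,v_i$, with $0\le u\le d$, is one of its subset sums.

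**Proof:**
Place the $v_i$ on distinct points of the plane $\mathbb F_p^2$, and place $0$ on the other points. The list consists of the $N$ numbers $-v_i$ and of the sums along the $dp$ lines with slope in $\{0,\dots,d-1\}$. To obtain $u\,v_i$, take $u$ of these lines through the point of $v_i$. They meet nowhere else. So every other $v_{i'}$ on them is counted once, and is cancelled by taking $-v_{i'}$. □

**Theorem 4.1.** Fix $k\ge3$ and $0<\eta<1$. There are constants $C,c>0$ such that, for all large $n$ and every split with $n_1\ge\eta n$:

1. there is a separable $\big(n^C,\ n^{-(1-\eta/2)\nu/2}\big)$-balanced set;
2. for every integer $1\le\Lambda\le cn\ln n$, there is a separable $(160\Lambda,\ 2^{-\Lambda})$-balanced set.

**Proof:**
Let $p$ be a prime between $\sqrt n$ and $2\sqrt n$. In both cases, the term $\zeta$ of (8) is represented with $O(\ln(kq))$ signed powers of two.

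*Part 1.* Put
$$s=\lceil12k/\eta^2\rceil,\qquad d=\lfloor\sqrt n/\ln n\rfloor,\qquad q=d^s,\qquad L_j=\left\lfloor\frac{n_j-3n/s}{s}\right\rfloor\quad(1\le j\le k).$$
We use $L_1,\dots,L_{k-1}$ in the construction, so $\Lambda\le n/s$. Since $L_k$ is the largest of the $L_j$, every view $j$, including the last, has at most $L_j$ nonzero units $U_{r,j}$.

For each $e\in\{0,\dots,s-1\}$, apply Lemma 4.4 to the numbers $d^eU_{r,j}$ with $r\le L_j$. Every $u\le q$ can be written $\sum_eu_ed^e$ with $0\le u_e\le d$. So the concatenation of these $s$ lists represents every $u\,U_{r,j}$. We add the $2\Lambda$ numbers $\pm U_\ell$. The number of features used in view $j$ is then at most
$$s(L_j+dp)+2\Lambda+O(\ln n)\le n_j-n/s+o(n)\le n_j .$$
On the other hand, $\nu\ge\eta n$ implies
$$s\Lambda\ge\nu-3kn/s-ks\ge(1-\eta/4)\nu-ks .$$
As $d=n^{1/2-o(1)}$, we get $q^\Lambda=d^{s\Lambda}\ge n^{(1-\eta/2)\nu/2}$ for large $n$. Since $40q^2\Lambda\le40n^{s+1}$, Lemma 4.3 gives the claim.

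*Part 2.* Take $q=2$, $L_1=\Lambda$ and $L_2=\dots=L_{k-1}=0$. Apart from $\zeta$, each number (8) is a sum of at most two terms $\pm2^e$ with $e\le\Lambda+5$.

Put $\kappa=\lfloor\frac14\log_2n\rfloor$, $d=2^\kappa$ and $N=\lfloor\eta n/5\rfloor$. Lemma 4.4, applied to $1,d,\dots,d^{N-1}$, gives a list that represents every $2^e$ with $0\le e\le\kappa N$. In each view we use two copies of this list and two copies of its negative. This takes $4(N+dp)+O(1)\le\eta n$ features. The construction works whenever $\Lambda\le\kappa N-5$, and this bound is of order $n\ln n$. □

Since $\eta$ may be taken arbitrarily small, Theorem 4.1 and Lemma 3.2 determine the worst-case edges announced in the introduction, both for $\mathcal L$ and for $\mathcal H$.

They also yield a statement about threshold functions. Suppose that real tables $f_j:\mathcal X_j\to\mathbb R$ satisfy $y\sum_jf_j\ge1$ on an $(M,\gamma)$-balanced set. A table bounded by $1$ is an average of tables with values $\pm1$, so $\sum_j\|f_j\|_\infty\ge1/\gamma$. Hence, for the splits above, some threshold functions need table entries of size $n^{(1/2-o(1))\nu}$. By Lemma 3.2 and its proof, this exponent is optimal.

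## 5. Lower Bounds on the Empirical Error

### 5.1. From a Balanced Set to Slow Convergence

We turn a balanced set into a sample whose frequencies are close to $\lambda$, with a slight excess of positive examples. The first round moves the classifier near a positive constant. We show that it stays there for a long time. Put $K=k\cdot k!$.

**Lemma 5.1.** Let $S$ be $(M,\gamma)$-balanced, and let $b\ge3$ be an integer with $\gamma\le1/b$. Put $\tau=\frac12\ln(1+1/b)$ and let $0<\delta\le\tau/b$. There is a sample LS with support $S$ and at most $13bM/\delta$ examples on which every admissible run satisfies
$$\varepsilon(H_T,\mathrm{LS})\ge\frac12-\frac3b\qquad\text{for all }\ 1\le T<T_0:=\frac{\delta^4e^{-M\delta}}{900K^2M^2\gamma^2}.$$

**Proof:**
For a real function $\Phi$ on $S$, write
$$\mu(\Phi)=\sum_x\lambda_xy_x\Phi(x),\qquad\|\Phi\|_1=\sum_x\lambda_x|\Phi(x)|,\qquad\|\Phi\|_\infty=\max_{x\in S}|\Phi(x)|\le M\|\Phi\|_1 .$$
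Let $G$ be a linear combination of at most $k$ hypotheses. We may rewrite it on $S$ with $r\le k$ linearly independent ones, and choose $r$ examples on which their matrix is nonsingular. By Cramer's rule, each coefficient is at most $k!\,\|G\|_\infty$ in absolute value. Therefore
$$|\mu(G)|\le K\gamma\|G\|_\infty .\tag{9}$$

*The sample.* Let $R=6M/\delta$ and $\pi_x=\lceil R\lambda_x\rceil/R$, so that $\lambda_x\le\pi_x\le(1+\delta/6)\lambda_x$. We take $(b+1)R\pi_x$ copies of each positive example $x$, and $bR\pi_x$ copies of each negative one. This makes at most $13bM/\delta$ examples.

Since $(b+1)e^{-\tau}=be^\tau$, the loss $\mathcal E(\tau+\Phi)$ is an increasing affine function of
$$J(\Phi)=\sum_x\pi_x\big(e^{-y_x\Phi(x)}-1\big).$$
Put $\Phi_t=F_t-\tau$ and $G_t=F_t-F_{t-1}$. No hypothesis is perfect, because $\gamma<1$. By (A1) and (A2), the loss of $F_1$ is at most that of any constant function, and the loss never increases afterwards. So
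$$J(\Phi_t)\le J(0)=0\qquad\text{for all }t\ge1.\tag{10}$$

*A lower bound on $J$.* The convex function $\psi(v)=e^{-v}-1+v$ satisfies $\psi(v)\ge\psi(|v|)\ge\frac13\min(|v|,v^2)$. By Jensen's inequality,
$$J(\Phi)=\sum_x\pi_x\psi(y_x\Phi(x))-\sum_x\pi_xy_x\Phi(x)\ \ge\ \psi(\|\Phi\|_1)-\frac\delta6\|\Phi\|_1-\mu(\Phi).$$
Consequently,
$$\|\Phi\|_1\ge\delta\quad\Longrightarrow\quad J(\Phi)\ge\frac\delta6\|\Phi\|_1-\mu(\Phi).\tag{11}$$

*The steps are short.* Suppose that $T\ge1$ is the first round with $A:=\|\Phi_T\|_1\ge\delta$. We show that $T\ge T_0$. For $0\le t<T$, we have $\|\Phi_t\|_\infty\le B:=M\delta+\tau$.

For $1\le t<T$, let $\varphi(\theta)=J(\Phi_{t-1}+\theta G_t)$. Condition (A3) gives $\varphi'(1)\le0$. Moreover, $\varphi''\ge e^{-B}\|G_t\|_\infty^2/M$ on $[0,1]$. By Taylor's formula,
$$J(\Phi_{t-1})-J(\Phi_t)\ge\frac{e^{-B}}{2M}\|G_t\|_\infty^2 .$$
The total decrease of $J$ is at most $e^\tau\sum_x\pi_x\le2$. So the Cauchy–Schwarz inequality yields
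$$\sum_{t<T}\|G_t\|_\infty\le2\sqrt{Me^BT}.$$
We also have $\|\Phi_0\|_\infty=\tau$ and $\|G_T\|_\infty\le MA+B\le2MA+\tau$. We now use (10) and (11), and then apply (9) to $\Phi_0$ and to each step:
$$\frac{\delta A}6\le\mu(\Phi_T)\le K\gamma\Big(2\tau+2MA+2\sqrt{Me^BT}\Big).$$
Multiplying by $\delta/A\le1$, we get
$$\frac{\delta^2}6\le K\gamma\Big(2\tau+2M\delta+2\sqrt{Me^BT}\Big)\le5K\gamma Me^{M\delta/2}\sqrt T,$$
that is, $T\ge T_0$.

*The error.* For $1\le T<T_0$, we thus have $\|\Phi_T\|_1<\delta$. By Markov's inequality, the examples with $F_T\le0$ have $\lambda$-weight at most $\delta/\tau\le1/b$. The constant hypothesis has edge at most $\gamma$, so the negative examples have $\lambda$-weight at least $(1-1/b)/2$. Finally, the frequency of each $x$ in LS is at least $(1-2/b)\lambda_x$. Hence
$$\varepsilon(H_T,\mathrm{LS})\ge\Big(1-\frac2b\Big)\Big(\frac12-\frac3{2b}\Big)\ge\frac12-\frac3b .$$
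□

When $T_0>1$, we have $KM\gamma<1$. By (9), every combination of $k$ hypotheses that is nonzero on $S$ then has a negative margin on some example. It follows that $Z_t$ always attains its minimum on this sample. The lemma therefore applies to $k$-BOOST exactly as it is defined in [8].

### 5.2. The Convergence Speed of $k$-BOOST

**Theorem 5.1.** Fix $k\ge3$ and $0<\eta<1/2$. There are constants $C,c,m_0>0$ such that the following holds for all large $n$ and every split with $n_1\ge\eta n$.

1. There is a separable sample of at most $n^C$ examples on which every admissible run has empirical error at least $1/2-\eta$ at all rounds $1\le T\le n^{(1-\eta)\nu}$.
2. For every $m\ge m_0$, there is a separable sample of at most $m$ examples on which every admissible run has empirical error at least $1/2-\eta$ at all rounds $1\le T\le2^{c\min(m,\,n\ln n)}$.

**Proof:**
We apply Lemma 5.1 with $b=\lceil3/\eta\rceil$.

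For Part 1, take the first set of Theorem 4.1 and $\delta=\tau/(bM)$. The sample has $O(M^2)=n^{O(1)}$ examples, and
$$T_0=\Omega(M^{-6}\gamma^{-2})\ge n^{(1-\eta/2)\nu-O(1)}>n^{(1-\eta)\nu}.$$

For Part 2, take the second set and $\delta=\min(\tau/b,\,1/320)$. The sample has $O(\Lambda)$ examples. Since $M\delta\le\Lambda/2$, we have $T_0=\Omega(4^\Lambda e^{-\Lambda/2}\Lambda^{-2})$, which exceeds $2^\Lambda$ for large $\Lambda$. It remains to choose $\Lambda=\lceil c\min(m,n\ln n)\rceil$ with $c$ small enough. □

Fix any accurate learners. Let $T^*(m)$ be the largest number of rounds that $k$-BOOST needs to reach zero empirical error, over all separable samples of at most $m$ examples. Comparing Theorem 3.1 with Theorem 5.1, in which $\eta$ can be made arbitrarily small, we obtain:

**Theorem 5.2.** Fix $k\ge3$, and let $n\to\infty$ with $n_1=\Omega(n)$. For some constant $m_0$ and all $m_0\le m\le2^n$,
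$$T^*(m)=2^{\Theta(\min(m,\,n\ln n))}.$$
Moreover, $T^*(2^n)=n^{(1+o(1))\nu}$. For $k$ views of equal size, this is $n^{(1-1/k+o(1))n}$.

ADABOOST with the best decision stump, constants included, is an admissible run for every split. Taking $k$ large and views of almost equal size in Theorem 5.1 gives a result that does not mention views:

**Corollary 5.1.** For every $0<\eta<1/2$ and all large $n$, there is a separable sample of polynomial size in $\{0,1\}^n$ on which ADABOOST with optimal decision stumps has empirical error at least $1/2-\eta$ during its first $n^{(1-\eta)n}$ rounds.

The leading exponent is again optimal, since the weight bound of [13] shows that $n^{n+O(1)}\ln m$ rounds suffice.

### 5.3. Discussion on the Assumptions

The weak learning assumption of [8] asks each learner to have an edge under every distribution. In that case, any single view already suffices to fit the sample. This is rarely true of a problem that has been cut into pieces, and the convergence proof of [8] only uses the largest of the edges at each round. We have therefore worked with $\Gamma(\mathcal L)$, which is positive for every separable sample. Our results are consistent with the bound $\exp(-T\Gamma^2/2)$. They show that, for $k\ge3$, the worst-case number of rounds it predicts is correct to first order in the exponent, despite the joint optimization of the coefficients and however powerful the learners are.

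The lower bounds concern admissible runs, which never revise the earlier coefficients. They do not apply to arbitrary algorithms, since linear programming fits any separable sample in polynomial time. Also, the hard sample is chosen after the split, and it contains repeated examples, although the bounds on the edge need no repetition. Finally, we count rounds and not the work done inside the learners.

## 6. Conclusion

On linearly separable data with accurate learners, a split into two subsets of features costs at most polynomially many rounds in the sample size. A split into a fixed number $k\ge3$ of subsets of linear size can cost $n^{(1+o(1))\nu}$ rounds, and for samples of at most $2^n$ examples it never costs more. To first order in the exponent, arbitrary learners on all the views save no more than the features of the largest view. The difference between the two cases comes from Equation (3), where a third view forces the classifier to be convex.

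The experiments of [8] split the features at random. It remains open whether a sample fixed in advance can have an edge as small as $n^{-\Omega(n)}$ for most splits into three equal parts.
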